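\documentclass[reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Ket}[1]{\|#1\rangle\rangle}
\newcommand{\Bra}[1]{\langle\langle #1\|}

\title[An Uhlmann theorem for many marginals]{An Uhlmann theorem for many marginals and the stability of quantum optimal transport}
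\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 49Q22; 81P16. Secondary: 81P45.}
\keywords{quantum optimal transport, quantum marginals, Bures angle, local operations}

\begin{document}

\begin{abstract}
We prove that the one-party marginals of an $N$-partite quantum state can be replaced by any prescribed states while the state moves by at most $2\sqrt2\,\Theta$ in trace distance. Here $\Theta$ is the Euclidean norm of the $N$ Bures angles between the old and the new marginals, and $N$ and the separable Hilbert spaces are arbitrary. The replacement is a channel that depends only on the marginals and uses only local operations and one shared random number. For every choice of marginals, its worst-case error over states with a reference system is within a factor of five of the best possible by any method. Without the locality requirement, we determine the optimal bound in terms of $N$ and $\Theta$. As an application, quantum optimal transport costs are Lipschitz in the Bures angle. This holds with sharp dimension-free constants for bounded costs, and under a bound on the moments of order $2p$ for the $p$-Wasserstein cost. Finally, we give a formula for the optimal symmetric transport cost between two arbitrary qubits.
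\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and main result}

Optimal transport began with Monge's question of how to move mass at the least cost, and it took its modern form when Kantorovich replaced maps by couplings. Two elementary tools of the theory are the maximal coupling and the gluing lemma \cite[Ch.~1]{Villani}. Together they show that couplings depend on their marginals in a stable way. If a probability measure $\pi$ has marginals $\mu_1,\dots,\mu_N$, then for any $\nu_1,\dots,\nu_N$ there is a $\pi'$ with these new marginals such that
\begin{equation}\label{eq:classical}
d_{\mathrm{TV}}(\pi,\pi')\le\sum_{i=1}^N d_{\mathrm{TV}}(\mu_i,\nu_i).
\end{equation}
Hence the optimal value of every transport problem with bounded cost is Lipschitz in the marginals. Estimates of this kind also allow numerical methods to turn an almost feasible plan into a feasible one \cite{AWR}.

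There are now many quantum versions of optimal transport. They include the free approach of Biane and Voiculescu \cite{BV}, the dynamical theory of Carlen and Maas \cite{CM}, the couplings of Golse, Mouhot, and Paul \cite{GMP} and of Friedland, Eckstein, Cole, and \.Zyczkowski \cite{FECZ}, and separable couplings \cite{TP,BF}. De Palma and Trevisan \cite{DPT} used quantum channels as transport plans, and Wirth \cite{Wirth} proved the triangle inequality for the resulting quadratic divergence. Kantorovich duality was established by Caglioti, Golse, and Paul \cite{CGP} for a quadratic cost, and by Gerolin and Lin \cite{GL} for barycenters. The gluing lemma, however, fails for quantum states; see \cite{GJY} for some consequences.

Bunth, Pitrik, Titkos, and Virosztek introduced a transport problem with generic cost \cite{BPTV-p}, and proved duality for a relaxation of it which has many marginals \cite{BPTV}. Two of their observations on qubits motivate this paper. First, their optimal potentials grow like the inverse square root of an eigenvalue, and optimal potentials can fail to exist when a state is pure. This reflects the fact that \eqref{eq:classical} is false for quantum states, whatever constant is inserted. Second, their optimal coupling of commuting qubits is the classical maximal coupling with suitable off-diagonal entries added. We show that the maximal coupling has such a lift for any two states, and we use it to find the correct quantum form of \eqref{eq:classical}.

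Let $\Gamma$ be a state with one-party marginals $\rho_1,\dots,\rho_N$, and let $\omega_1,\dots,\omega_N$ be the desired marginals. Write $\delta_i$ and $\theta_i$ for the trace distance and the Bures angle between $\rho_i$ and $\omega_i$, and put $\Theta=(\sum_i\theta_i^2)^{1/2}$. Our main result, Theorem~\ref{thm:main}, gives a state $\Gamma'$ whose marginals are exactly the $\omega_i$, with
\begin{equation}\label{eq:intro}
\tfrac12\|\Gamma-\Gamma'\|_1\le\min\Big\{2\sqrt2\,\Theta,\ \Big(2\sum_i\delta_i\Big)^{1/2}\Big\}.
\end{equation}
The constants depend neither on the dimensions nor on $N$. The parties need not know $\Gamma$, and they do not communicate. They share one random number, and each performs one two-outcome measurement, after which it keeps its system or replaces it by a fixed state. For every choice of the $\rho_i$ and $\omega_i$, the worst-case error of this procedure is at most five times that of the best global correction tailored to $\Gamma$. Here the worst case is taken over all $\Gamma$, including those entangled with a reference system.

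We do not claim that the constants $2\sqrt2$ and five are optimal for local procedures. If locality is dropped, Kantorovich duality gives the exact optimal bound in terms of $N\ge2$ and $\Theta$, which is at most $2\Theta$ (Theorem~\ref{thm:sharp}). In Section~\ref{sec:appl} we deduce the stability of transport costs, and we remove the commutativity assumption from the qubit formula of \cite{BPTV} for the symmetric cost. All these results concern marginals on disjoint subsystems. For overlapping marginals no such stability holds.

For $N=1$, the problem is answered by Uhlmann's theorem \cite{Uhlmann}, but the state it provides need not preserve any other marginal. The closest earlier result known to us is Winter's quantum coupling \cite[Prop.~5]{Winter}. It changes one marginal by a local channel with fidelity at least $1-\delta_i$, and applying it to each party gives the error $\sum_i\sqrt{2\delta_i}$. The bound \eqref{eq:intro} moves the sum inside the square root and is linear in the Bures angles. A related problem is simultaneous smoothing \cite{DF,ABJT}, where the new marginals need only be dominated by given operators. In \cite{ABJT}, too, the errors add in quadrature.

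Our construction borrows several ideas. The lemma of Datta and Renner \cite{DR} and its refinement \cite{RLD} bring one state below another by a single filter. We use a random member of a chain of projections instead. A threshold shared by all parties comes from classical correlated sampling \cite{Holenstein}, and random spectral cutoffs appear in \cite{Connes,DSV}.

\subsection{Basic notions, notation}

All Hilbert spaces are complex and separable. We write $\cS(\cH)$ for the set of states on $\cH$, and $\|\cdot\|_1$, $\|\cdot\|_2$ for the trace norm and the Hilbert--Schmidt norm. A channel is a completely positive trace-preserving map. The trace distance, the fidelity, and the Bures angle are
\[
\delta(\rho,\omega)=\tfrac12\|\rho-\omega\|_1=\max_{0\le W\le I}\tr[(\rho-\omega)W],\qquad
F(\rho,\omega)=\|\sqrt\rho\sqrt\omega\|_1,\qquad
\theta(\rho,\omega)=\arccos F(\rho,\omega).
\]
Channels and measurements do not increase $\delta$ or $\theta$ \cite{AU,Watrous}. In particular, the laws $\mu$ and $\nu$ of an observable in the states $\rho$ and $\omega$ satisfy
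\begin{equation}\label{eq:hellinger}
\int\big(\sqrt{\dd\mu}-\sqrt{\dd\nu}\big)^2\le2-2F(\rho,\omega)\le\theta(\rho,\omega)^2 .
\end{equation}

Let $\brho=(\rho_1,\dots,\rho_N)$ with $\rho_i\in\cS(\cH_i)$, and let $\cR$ be a further Hilbert space, the reference system. We denote by $\cC_\cR(\brho)$ the set of states on $\cH_1\otimes\dots\otimes\cH_N\otimes\cR$ whose marginal on $\cH_i$ is $\rho_i$ for every $i$. For $\cR=\C$ this is the set $\cC(\brho)$ of couplings. An operator on $\cH_i$ is identified with its tensor product with the identity on the other factors. Given a second tuple $\bom$, we put
\[
\delta_i=\delta(\rho_i,\omega_i),\qquad\theta_i=\theta(\rho_i,\omega_i),\qquad\Theta=\Big(\sum_i\theta_i^2\Big)^{1/2}.
\]

The transport plans from $\rho$ to $\omega$ in the sense of \cite{DPT} are the elements of $\cC(\omega,\rho^T)$, where the transpose $\rho^T$ acts on $\cH^*$. The vector of $\cH\otimes\cH^*$ that corresponds to a Hilbert--Schmidt operator $X$ is denoted by $\Ket X$, so that $\Ket{\sqrt\rho}$ purifies $\rho$. Finally, $x_+=\max\{x,0\}$.

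\section{Local correction of marginals}\label{sec:local}

In this section we solve the following problem up to a universal constant factor.

\begin{problem}\label{prob}
Given $\brho$ and $\bom$, determine the largest disturbance that the change of marginals can force, that is,
\[
\Delta(\brho,\bom)=\sup_{\cR}\ \sup_{\Gamma\in\cC_\cR(\brho)}\ \inf_{\Gamma'\in\cC_\cR(\bom)}\delta(\Gamma,\Gamma').
\]
\end{problem}

The maximal coupling of probability vectors $p$ and $q$ rejects a sample $k$ of $p$ with probability $g_k=(1-q_k/p_k)_+$, and replaces it by a sample drawn in proportion to $(q-p)_+$. The rejection can be decided by comparing $g_k$ with a uniform random number $s\in[0,1]$. For quantum states this comparison is a measurement, and it damps off-diagonal entries. The next proposition provides an observable for which the damping is exactly what the target state requires.

\begin{proposition}\label{prop:rejection}
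For any $\rho,\omega\in\cS(\cH)$ there is an operator $0\le G\le I$ whose spectral projections $P_s=\mathbf 1_{[0,s]}(G)$ satisfy
\begin{equation}\label{eq:rejection}
\omega=\int_0^1P_s\,\rho\,P_s\,\dd s+D,\qquad\text{where } D\ge0\text{ and } GD=0 .
\end{equation}
\end{proposition}

\begin{proof}
First let $\dim\cH<\infty$. In this part we only use that $\rho$ and $\omega$ are positive semidefinite. Put $V_1=\cH$. Given a subspace $V_k$, let $t_k$ be the largest $t\in[0,1]$ for which the compression of $\omega-t\rho$ to $V_k$ is positive semidefinite. If $t_k=1$, which includes the case $V_k=\{0\}$, we stop. Otherwise the compression of $\omega-t_k\rho$ is singular, since $t_k$ is maximal. We choose a unit vector $e_k$ in its kernel and let $V_{k+1}$ be the orthogonal complement of $e_k$ in $V_k$.

Suppose that the process stops at $V_n$. Choose an orthonormal basis $e_n,e_{n+1},\dots$ of $V_n$, and set $t_k=1$ for $k\ge n$. The subspaces decrease, so $t_1\le t_2\le\cdots$. For $k<n$ and $l\ge k$ we have $e_l\in V_k$, and therefore
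\begin{equation}\label{eq:entries}
\langle e_l,\omega e_k\rangle=t_k\langle e_l,\rho e_k\rangle=\min\{t_k,t_l\}\,\langle e_l,\rho e_k\rangle .
\end{equation}
Let $G=\sum_k(1-t_k)\ket{e_k}\bra{e_k}$. The matrix entries of $\int_0^1P_s\rho P_s\,\dd s$ are $\min\{t_k,t_l\}\langle e_l,\rho e_k\rangle$. By \eqref{eq:entries}, the difference $D=\omega-\int_0^1P_s\rho P_s\,\dd s$ vanishes outside the block belonging to $V_n=\ker G$. On this block it is the compression of $\omega-\rho$, which is positive semidefinite. This proves \eqref{eq:rejection}.

Now let $\cH$ be infinite-dimensional, and let $E_n$ be finite-rank projections increasing to $I$. Put $K_n=E_n\sqrt\rho$. Apply the first part to $K_nK_n^*$ and $E_n\omega E_n$ on the range of $E_n$, and extend the resulting operator by zero. We obtain projections $P_{n,s}$, increasing in $s$, such that
\[
E_n\omega E_n=\tau_n+D_n,\qquad \tau_n=\int_0^1P_{n,s}K_nK_n^*P_{n,s}\,\dd s,\qquad D_n\ge0,\qquad P_{n,s}D_n=D_n .
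\]
Apply Helly's selection theorem to the functions $s\mapsto\langle v,P_{n,s}v\rangle$, with $v$ in a countable dense set. After passing to a subsequence, $P_{n,s}\to M_s$ weakly for every $s$, where $0\le M_s\le I$ is increasing in $s$.

For fixed $m$ and $s$ we have $E_mP_{n,s}\to E_mM_s$ strongly, so $\|E_m(P_{n,s}K_n-M_s\sqrt\rho)\|_2\to0$. Moreover,
\[
\int_0^1\|(I-E_m)P_{n,s}K_n\|_2^2\,\dd s=\tr[(I-E_m)\tau_n]\le\tr[(I-E_m)\omega],
\]
which tends to zero as $m\to\infty$, uniformly in $n$. By dominated convergence it follows that
\[
\int_0^1\|P_{n,s}K_n-M_s\sqrt\rho\|_2^2\,\dd s\to0 .
\]
Hence $\tau_n\to\tau:=\int_0^1M_s\rho M_s\,\dd s$ in trace norm. The limit $D=\omega-\tau$ of $D_n$ satisfies $D\ge0$ and $M_sD=D$.

Since $P_{n,s}^2=P_{n,s}$, we also have $\tr[\tau_n]\to\int_0^1\tr[\rho M_s]\,\dd s$. Thus $\tr[\rho(M_s-M_s^2)]=0$ for almost every $s$. For these $s$ we get $M_s\sqrt\rho=Q_s\sqrt\rho$, where $Q_s$ is the projection onto $\ker(I-M_s)$. The projections $Q_s$ increase with $s$, and $Q_sD=D$. Put $G=\int_0^1(I-Q_s)\,\dd s$. Then $GD=0$, and $\mathbf 1_{[0,s]}(G)=Q_s$ for all but countably many $s$. This gives \eqref{eq:rejection}.
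\end{proof}

We call $G$ a \emph{rejection operator} from $\rho$ to $\omega$. In dimension $d$, the proof constructs it by solving at most $d$ generalized eigenvalue problems. Its moments obey the classical bounds. (For probability vectors, the second moment is Marton's weak transport cost \cite{Marton}.)

\begin{corollary}\label{cor:moments}
If $G$ is a rejection operator from $\rho$ to $\omega$, and $f$ is a bounded Borel function with $f(0)=0$, then
\begin{equation}\label{eq:law}
\tr[(\rho-\omega)f(G)]=\tr[\rho\,Gf(G)].
\end{equation}
Moreover,
\begin{equation}\label{eq:moments}
\tr[D]=\tr[\rho G]\le\delta(\rho,\omega),\qquad \tr[\rho G^2]\le4\,\theta(\rho,\omega)^2 .
\end{equation}
\end{corollary}

\begin{proof}
We have $\int_0^1P_s\,\dd s=I-G$ and $f(G)D=0$. So \eqref{eq:rejection} implies both \eqref{eq:law} and $\tr[D]=\tr[\rho G]$. Taking $f=\mathbf 1_{(0,1]}$ gives $\tr[\rho G]\le\delta(\rho,\omega)$. Let $\mu$ and $\nu$ be the laws of $G$ in $\rho$ and $\omega$. By \eqref{eq:law}, $\dd\nu(g)=(1-g)\,\dd\mu(g)$ on $(0,1]$. Since $g\le2(1-\sqrt{1-g})$, the last bound follows from \eqref{eq:hellinger}.
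\end{proof}

We can now define the correction. For each $i$, choose a rejection operator $G_i$ from $\rho_i$ to $\omega_i$, with spectral projections $P_{i,s}$ and remainder $D_i$. Let $\eta_i=D_i/\tr[D_i]$, or any state if $D_i=0$. Define the channels
\begin{equation}\label{eq:Lambda}
\Phi_{i,s}(X)=P_{i,s}XP_{i,s}+\tr[(I-P_{i,s})X]\,\eta_i,\qquad
\Lambda=\int_0^1\Phi_{1,s}\otimes\dots\otimes\Phi_{N,s}\,\dd s .
\end{equation}
Thus all parties use the same random number $s$, and party $i$ needs to know only $\rho_i$ and $\omega_i$. The answer to Problem~\ref{prob} will be expressed by the quantity
\begin{equation}\label{eq:alpha}
\alpha(\brho,\bom)=\sup\left\{\frac{\sum_i\tr[(\rho_i-\omega_i)U_i]}{1+\sum_i\tr[\rho_iU_i]}\ \middle|\ U_i\ge0\text{ bounded on }\cH_i,\ \sum_i\tr[\rho_iU_i^2]\le1\right\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $N\ge1$, let $\rho_i,\omega_i$ be states on separable Hilbert spaces $\cH_i$, and let $\Lambda$ be given by \eqref{eq:Lambda}. For every $\cR$ and every $\Gamma\in\cC_\cR(\brho)$, the state $\Gamma'=(\Lambda\otimes\mathrm{id}_\cR)(\Gamma)$ belongs to $\cC_\cR(\bom)$, and
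\begin{equation}\label{eq:main}
\delta(\Gamma,\Gamma')\le\min\Big\{2\sqrt2\,\Theta,\ \Big(2\sum_i\delta_i\Big)^{1/2}\Big\},\qquad F(\Gamma,\Gamma')\ge1-\sum_i\delta_i .
\end{equation}
Furthermore,
\begin{equation}\label{eq:instance}
\delta(\Gamma,\Gamma')\le(1+\sqrt2)\,\alpha(\brho,\bom)\qquad\text{and}\qquad\alpha(\brho,\bom)\le2\,\Delta(\brho,\bom).
\end{equation}
In particular, $\alpha/2\le\Delta\le(1+\sqrt2)\,\alpha$, and $\delta(\Gamma,\Gamma')\le5\,\Delta(\brho,\bom)$.
\end{theorem}

\begin{proof}
By \eqref{eq:rejection} and \eqref{eq:moments}, the $i$th marginal of $\Gamma'$ is
\[
\int_0^1\Phi_{i,s}(\rho_i)\,\dd s=\omega_i-D_i+\tr[\rho_iG_i]\,\eta_i=\omega_i .
\]

For the estimates we may enlarge $\cR$ and assume that $\Gamma=\ket\Psi\bra\Psi$ is pure, because partial traces do not increase $\delta$ or $\theta$. The operators $G_i$ act on different factors, so $G_*=\max_iG_i$ is defined by joint functional calculus. Its spectral projections are
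\[
P_{*,s}=\mathbf 1_{[0,s]}(G_*)=P_{1,s}\otimes\dots\otimes P_{N,s}\otimes I_\cR .
\]
Keeping only the term of \eqref{eq:Lambda} in which no party rejects, we get
\begin{equation}\label{eq:Gamma0}
\Gamma'\ge\Gamma_0:=\int_0^1P_{*,s}\ket\Psi\bra\Psi P_{*,s}\,\dd s .
\end{equation}

Let $\mu$ be the law of $G_*$ in $\Psi$. Identify the cyclic subspace generated by $G_*$ and $\Psi$ with $L^2(\mu)$, so that $\Psi$ becomes the constant function $1$. The operator $\Gamma-\Gamma_0$ is supported on this subspace, where it has the integral kernel
\[
1-\int_0^1\mathbf 1_{\{g\le s\}}\mathbf 1_{\{g'\le s\}}\,\dd s=\max\{g,g'\}.
\]
Since $\Gamma$ has rank one, the traceless operator $\Gamma-\Gamma'$ has at most one positive eigenvalue, counted with multiplicity. Hence $\delta(\Gamma,\Gamma')$ is its largest eigenvalue. As $\Gamma-\Gamma'\le\Gamma-\Gamma_0$, we obtain
\begin{equation}\label{eq:kernel}
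\delta(\Gamma,\Gamma')\le\|\Gamma-\Gamma_0\|_2=\Big(\iint\max\{g,g'\}^2\,\dd\mu(g)\,\dd\mu(g')\Big)^{1/2}\le\sqrt2\,\|G_*\Psi\| .
\end{equation}
By $G_*^2\le\sum_iG_i^2\le\sum_iG_i$ and \eqref{eq:moments},
\begin{equation}\label{eq:Gstar}
\|G_*\Psi\|^2\le\min\Big\{4\Theta^2,\ \sum_i\delta_i\Big\}.
\end{equation}
This proves the first inequality in \eqref{eq:main}. The second follows from Jensen's inequality and $G_*\le\sum_iG_i$:
\[
F(\Gamma,\Gamma')\ge\langle\Psi,\Gamma_0\Psi\rangle^{1/2}\ge\int_0^1\langle\Psi,P_{*,s}\Psi\rangle\,\dd s=1-\langle\Psi,G_*\Psi\rangle\ge1-\sum_i\delta_i .
\]

We turn to \eqref{eq:instance}. By the intermediate value theorem there is an $a\in[0,1]$ with
\[
\sum_i\tr\big[\rho_i(G_i-a)_+^2\big]=a^2 .
\]
Then $\int(g-a)_+^2\,\dd\mu\le a^2$. We insert $\max\{g,g'\}\le a+\max\{(g-a)_+,(g'-a)_+\}$ into the integral in \eqref{eq:kernel} and obtain $\delta(\Gamma,\Gamma')\le(1+\sqrt2)\,a$. It remains to see that $a\le\alpha$, which is clear if $a=0$. If $a>0$, the operators $U_i=(G_i-a)_+/a$ are admissible in \eqref{eq:alpha}, and $G_iU_i=a(U_i^2+U_i)$. By \eqref{eq:law},
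\[
\sum_i\tr[(\rho_i-\omega_i)U_i]=\sum_i\tr[\rho_iG_iU_i]=a\Big(1+\sum_i\tr[\rho_iU_i]\Big),
\]
so indeed $a\le\alpha$.

Finally, we prove $\alpha\le2\Delta$. Take $\cR=\bigotimes_i\cH_i^*$ and $\Omega=\bigotimes_i\Ket{\sqrt{\rho_i}}$. Let $U_1,\dots,U_N$ be any operators admissible in \eqref{eq:alpha}, and put
\[
S=I+\sum_iU_i,\qquad b=\langle\Omega,S\Omega\rangle=1+\sum_i\tr[\rho_iU_i],\qquad W=b^{-1}\ket{S\Omega}\bra{S\Omega}.
\]
Then $\langle\Omega,W\Omega\rangle=b$, and $0\le W\le S$ by the Cauchy--Schwarz inequality. The $U_i$ are independent in $\Omega$, so their variances add. Thus $\|S\Omega\|^2\le b^2+1\le2b^2$, that is, $\|W\|\le2b$. Every $\Sigma\in\cC_\cR(\bom)$ therefore satisfies
\[
2b\,\delta\big(\ket\Omega\bra\Omega,\Sigma\big)\ge b-\tr[\Sigma W]\ge b-\tr[\Sigma S]=\sum_i\tr[(\rho_i-\omega_i)U_i].
\]
We divide by $b$, take the infimum over $\Sigma$, and then take the supremum over the $U_i$.
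\end{proof}

\section{Sharp constants by Kantorovich duality}\label{sec:sharp}

We now allow arbitrary corrections and determine the best bound on $\Delta$ in terms of $N$ and $\Theta$. The tool is the dual transport problem. Although optimal potentials need not be bounded uniformly in the states, their variances are. In finite dimensions, for an operator $W\ge0$ on $\cH_1\otimes\dots\otimes\cH_N\otimes\cR$, we write
\[
M_W(\brho)=\max\{\tr[\Gamma W]\mid\Gamma\in\cC_\cR(\brho)\}.
\]

\begin{proposition}\label{prop:variance}
Let all spaces be finite-dimensional, let the $\rho_i$ be invertible, let $0\le W\le I$, and put $m=M_W(\brho)$. There are operators $U_i\ge0$ on $\cH_i$ such that $S=\sum_iU_i$ satisfies
\[
S\ge W,\qquad\sum_i\tr[\rho_iU_i]=m,\qquad S\Gamma=W\Gamma\ \text{ for every maximizer }\Gamma .
\]
The variances $v_i=\tr[\rho_iU_i^2]-\tr[\rho_iU_i]^2$ obey
\begin{equation}\label{eq:variance}
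\sum_iv_i\le m-\frac{m^2}N,\qquad \max_iv_i\le\frac{27}{64}.
\end{equation}
\end{proposition}

\begin{proof}
The set $\cC_\cR(\brho)$ contains an invertible product state. By semidefinite duality and Slater's condition \cite[Sec.~1.2]{Watrous}, $m$ is the minimum of $\sum_i\tr[\rho_iU_i]$ over self-adjoint $U_i$ with $S\ge W$, and this minimum is attained; compare \cite[Thm.~1]{BPTV}. The least eigenvalue of $S$ is nonnegative, and it is the sum of the least eigenvalues of the $U_i$. After adding multiples of the identity that sum to zero, we may thus assume $U_i\ge0$. For a maximizer $\Gamma$ we have $\tr[\Gamma(S-W)]=0$, and so $S\Gamma=W\Gamma$. Consequently,
\[
\tr[\Gamma S^2]=\tr[\Gamma W^2]\le\tr[\Gamma W]=m .
\]

Let $u_1,\dots,u_N\ge0$ be the outcomes of a joint measurement of the commuting operators $U_i$ in $\Gamma$, and let $z=\sum_iu_i$. We have shown that $\E z^2\le\E z=m$. Hence $\sum_i\E u_i^2\le m$, while $\sum_i(\E u_i)^2\ge m^2/N$. This is the first bound.

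For the second, put $y=2u_i-1\ge-1$. Then $\E y_+^2\le\E(2z-1)^2\le1$. We also have
\[
\big(y+\tfrac14\big)^2\le\tfrac9{16}+\tfrac98\,y_+^2 .
\]
This is clear for $-1\le y\le0$, and for $y\ge0$ the two sides differ by $(y-2)^2/8$. Therefore $4v_i\le\E(y+\frac14)^2\le\frac{27}{16}$.
\end{proof}

For $N\ge2$ and $x\ge0$, define
\[
\beta_N=\arcsin\frac1{\sqrt N},\qquad h_N(x)=1-N\sin^2\Big(\big(\beta_N-x/\sqrt N\big)_+\Big).
\]

\begin{theorem}\label{thm:sharp}
Let $N\ge2$. For all states $\rho_i,\omega_i$ on separable Hilbert spaces,
\begin{equation}\label{eq:sharp}
\Delta(\brho,\bom)\le h_N(\Theta)\le2\sqrt{1-1/N}\;\Theta,\qquad\qquad\Delta(\brho,\bom)\le\frac{3\sqrt3}4\sum_i\theta_i .
\end{equation}
For every $N\ge2$ and every $\Theta\in[0,\sqrt N\beta_N]$, which is the range where $h_N$ grows from $0$ to $1$, there are qubit states with $\Delta=h_N(\Theta)$. The constant $3\sqrt3/4$ cannot be lowered, even for two qubits.
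\end{theorem}

\begin{proof}
Assume first that all spaces, including $\cR$, are finite-dimensional, and that all $\rho_i$ and $\omega_i$ are invertible. For $\Gamma\in\cC_\cR(\brho)$, the minimax theorem gives
\[
\min_{\Gamma'\in\cC_\cR(\bom)}\delta(\Gamma,\Gamma')=\max_{0\le W\le I}\big(\tr[\Gamma W]-M_W(\bom)\big)\le\max_{0\le W\le I}\big(M_W(\brho)-M_W(\bom)\big).
\]
Fix $W\ne0$ with $0\le W\le I$. We estimate the last difference along Bures geodesics. The positive definite operator $T_i=\rho_i^{-1/2}(\rho_i^{1/2}\omega_i\rho_i^{1/2})^{1/2}\rho_i^{-1/2}$ satisfies $T_i\rho_iT_i=\omega_i$ and $\tr[T_i\rho_i]=\cos\theta_i$. For $t\in[0,1]$ let
\[
K_i(t)=\frac{\sin((1-t)\theta_i)\,I+\sin(t\theta_i)\,T_i}{\sin\theta_i}\,\sqrt{\rho_i},\qquad\rho_i(t)=K_i(t)K_i(t)^*,
\]
with $K_i(t)=\sqrt{\rho_i}$ if $\theta_i=0$. Then $K_i$ moves on the Hilbert--Schmidt unit sphere with speed $\theta_i$, and $\rho_i(t)$ is a path of invertible states from $\rho_i$ to $\omega_i$.

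The function $M_W$ is concave, hence locally Lipschitz on tuples of invertible states. So $m(t)=M_W(\brho(t))$ is Lipschitz, and it takes values in $(0,1]$. Let $t\in(0,1)$ be a point of differentiability, and let $U_i$ be given by Proposition~\ref{prop:variance} for $\brho(t)$. We have $m(t')\le\sum_i\tr[\rho_i(t')U_i]$ for all $t'$, with equality at $t'=t$. The derivatives at $t$ therefore agree. Since $\tr[\dot\rho_i]=0$, we may subtract from $U_i$ its mean $\bar u_i=\tr[\rho_i(t)U_i]$, and we get
\[
|\dot m(t)|=\Big|\sum_i2\,\mathrm{Re}\,\tr\big[\dot K_i^*(U_i-\bar u_i)K_i\big]\Big|\le2\sum_i\theta_i\sqrt{v_i}.
\]
The second bound in \eqref{eq:variance} now gives $m(0)-m(1)\le\frac{3\sqrt3}4\sum_i\theta_i$.

The first bound in \eqref{eq:variance} gives $|\dot m|\le2\Theta\sqrt{m-m^2/N}$. Write $m=N\sin^2\varphi$ with $0<\varphi\le\beta_N\le\pi/4$. The inequality becomes $|\dot\varphi|\le\Theta/\sqrt N$. The function $k(x)=N\sin^2(x_+)$ is convex and nondecreasing on $(-\infty,\pi/4]$, and hence
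\[
m(0)-m(1)\le k(\varphi(0))-k\big(\varphi(0)-\Theta/\sqrt N\big)\le k(\beta_N)-k\big(\beta_N-\Theta/\sqrt N\big)=h_N(\Theta).
\]
By convexity again, $h_N(\Theta)\le k'(\beta_N)\,\Theta/\sqrt N=2\sqrt{1-1/N}\,\Theta$.

In the general case, choose nonzero finite-rank projections $E_n$ increasing to $I$ on each factor, including $\cR$. Apply to each factor the channel
\[
\mathcal N_n(X)=\big(1-\tfrac1n\big)E_nXE_n+\tr\big[\big(I-(1-\tfrac1n)E_n\big)X\big]\,\frac{E_n}{\tr[E_n]} .
\]
The images $\Gamma_n$ of $\Gamma$ converge to $\Gamma$ in trace norm. The states $\mathcal N_n(\rho_i)$ and $\mathcal N_n(\omega_i)$ are invertible on the range of $E_n$, and their Bures angle is at most $\theta_i$. So there are states $\Gamma_n'$ with marginals $\mathcal N_n(\omega_i)$ for which $\delta(\Gamma_n,\Gamma_n')$ obeys the bounds in \eqref{eq:sharp}. Since $\mathcal N_n(\omega_i)\to\omega_i$, Theorem~\ref{thm:main} gives $\Gamma_n''\in\cC_\cR(\bom)$ with $\delta(\Gamma_n',\Gamma_n'')\to0$. This proves \eqref{eq:sharp}.

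For the first sharpness claim, let $\gamma(\varphi)=\mathrm{diag}(\cos^2\varphi,\sin^2\varphi)$ in the basis $\ket0,\ket1$. Take $\rho_i=\gamma(\beta_N)$ and $\omega_i=\gamma(\beta_N-\Theta/\sqrt N)$. Let $\Gamma\in\cC(\brho)$ be the uniform mixture of the $N$ strings that contain exactly one $1$. It gives no weight to $\ket{0\dots0}$. By the union bound, every $\Gamma'\in\cC(\bom)$ gives this vector weight at least $h_N(\Theta)$.

For the second claim, take $\rho_1=\rho_2=\omega_2=\gamma(\pi/3)$ and $\omega_1=\gamma(\pi/3+\varepsilon)$, so that $\theta_1=\varepsilon$ and $\theta_2=0$. Let
\[
\Psi=\tfrac12\ket{00}+\tfrac{\sqrt3}2\ket{11},\qquad\xi=\tfrac{\sqrt3}2\ket{00}+\tfrac12\ket{11},\qquad\Gamma=\ket\Psi\bra\Psi .
\]
Then $\langle\xi,\Gamma\xi\rangle=\frac34$. The inequality $|x+y|^2\le2|x|^2+2|y|^2$ shows that $\ket\xi\bra\xi\le\frac32\ket0\bra0\otimes I+\frac12I\otimes\ket1\bra1$. Thus every $\Gamma'\in\cC(\bom)$ satisfies
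\[
\delta(\Gamma,\Gamma')\ge\frac34-\frac32\cos^2\Big(\frac\pi3+\varepsilon\Big)-\frac38=\frac{3\sqrt3}4\,\varepsilon+O(\varepsilon^2).\qedhere
\]
\end{proof}

The first extremal example is classical. In terms of $N$ and $\Theta$, quantum couplings are therefore exactly as stable as classical ones. The second example is entangled, and this is necessary: by \eqref{eq:classical}, the classical counterpart of $3\sqrt3/4$ is at most $1$.

\section{Examples and applications}\label{sec:appl}

\subsection{Stability of optimal transport costs}

For a bounded cost operator $C$ on $\cH_1\otimes\dots\otimes\cH_N$, let $T_C(\brho)$ be the infimum of $\tr[\Gamma C]$ over $\cC(\brho)$. Let $T_C^{\mathrm{sep}}(\brho)$ be the infimum over separable couplings, that is, those in the closed convex hull of the product states.

\begin{corollary}\label{cor:bounded}
If $N\ge2$ and $0\le C\le I$, then
\[
|T_C(\brho)-T_C(\bom)|\le\min\Big\{h_N(\Theta),\ \frac{3\sqrt3}4\sum_i\theta_i\Big\},\qquad|T_C^{\mathrm{sep}}(\brho)-T_C^{\mathrm{sep}}(\bom)|\le2\sqrt2\,\Theta .
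\]
Each of the two bounds for $T_C$ is sharp in the sense of Theorem~\ref{thm:sharp}.
\end{corollary}

\begin{proof}
The first inequality follows from Theorem~\ref{thm:sharp}. The second follows from Theorem~\ref{thm:main}, because a mixture of product channels preserves separability. For sharpness, take $C=\ket{0\dots0}\bra{0\dots0}$ and $C=I-\ket\xi\bra\xi$ in the two examples above.
\end{proof}

This applies to both transport problems studied in \cite{BPTV}. Let $\cA=\{A_1,\dots,A_K\}$ be observables on $\cH$, and let $c:\R^K\times\R^K\to[0,1]$ be a Borel function. The cost operator $C$ on $(\cH\otimes\cH^*)^{\otimes K}$ is $c(x,y)$ with $y_k=A_k\otimes I$ and $x_k=I\otimes A_k^T$ acting on the $k$th copy of $\cH\otimes\cH^*$. The non-linear problem and its linear relaxation have the values
\[
T^{\mathrm{nl}}(\rho,\omega)=\inf\big\{\tr[\Pi^{\otimes K}C]\ \big|\ \Pi\in\cC(\omega,\rho^T)\big\},\qquad T^{\mathrm{lin}}(\rho,\omega)=T_C(\omega,\rho^T,\dots,\omega,\rho^T).
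\]
For a second pair of states, put $\vartheta=(\theta(\rho,\rho')^2+\theta(\omega,\omega')^2)^{1/2}$. Theorem~\ref{thm:sharp} with $N=2K$ and with $N=2$, together with $\delta(\Pi^{\otimes K},\Pi'^{\otimes K})\le K\delta(\Pi,\Pi')$, yields
\[
|T^{\mathrm{lin}}(\rho,\omega)-T^{\mathrm{lin}}(\rho',\omega')|\le\sqrt{4K-2}\;\vartheta,\qquad|T^{\mathrm{nl}}(\rho,\omega)-T^{\mathrm{nl}}(\rho',\omega')|\le\sqrt2\,K\vartheta .
\]
Both constants are optimal, as we see by taking every $A_k$ equal to the Pauli matrix $\sigma_z$. For the first, let $c$ indicate that all outcomes are $+1$, and use the first extremal example with $\Theta\to0$. For the second, let $c=\mathbf 1_{\{x\ne y\}}$, $\rho=\omega=\gamma(\pi/4)$, $\rho'=\gamma(\pi/4-\varepsilon)$, and $\omega'=\gamma(\pi/4+\varepsilon)$. Then $\vartheta=\sqrt2\,\varepsilon$, and $T^{\mathrm{nl}}$ changes from $0$ to $1-(1-\sin2\varepsilon)^K$.

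The local correction also handles unbounded costs. For $p\ge1$ and possibly unbounded observables, the $p$-Wasserstein cost of \cite{BPTV-p} is
\[
D_{\cA,p}^p(\rho,\omega)=\inf_{\Pi\in\cC(\omega,\rho^T)}\sum_{k=1}^K\tr[\Pi C_k],\qquad C_k=|A_k\otimes I-I\otimes A_k^T|^p .
\]
For $p=2$ this is the cost of \cite{DPT}.

\begin{corollary}\label{cor:unbounded}
Suppose that $\tr[\tau|A_k|^{2p}]\le L_k^2$ for every $k$ and every $\tau\in\{\rho,\omega,\rho',\omega'\}$, where $0\le L_k<\infty$. Then
\[
\big|D_{\cA,p}^p(\rho,\omega)-D_{\cA,p}^p(\rho',\omega')\big|\le6\cdot2^p\Big(\sum_kL_k\Big)\vartheta .
\]
The same bound holds if only separable couplings are allowed.
\end{corollary}

\begin{proof}
We use the notation of the proof of Theorem~\ref{thm:main}. For bounded $W\ge0$ we have
\[
\langle P_{*,s}\Psi,WP_{*,s}\Psi\rangle\ge\langle\Psi,W\Psi\rangle-2\,\mathrm{Re}\,\langle W\Psi,(I-P_{*,s})\Psi\rangle .
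\]
Integrating over $s$ and using \eqref{eq:Gamma0} and \eqref{eq:Gstar}, we get
\begin{equation}\label{eq:W}
\tr[\Gamma'W]\ge\tr[\Gamma W]-4\Theta\,\tr[\Gamma W^2]^{1/2}.
\end{equation}
By monotone convergence, this extends to every self-adjoint $W\ge0$ with $\tr[\Gamma W^2]<\infty$.

Let $\Pi\in\cC(\omega,\rho^T)$, and let $\Pi'\in\cC(\omega',\rho'^T)$ be its local correction, so that $\Theta=\vartheta$. By joint functional calculus, define
\[
B_k=2^{p-1}\big(|A_k|^p\otimes I+I\otimes|A_k^T|^p\big),\qquad W_k=B_k-C_k .
\]
These operators commute and $0\le W_k\le B_k$, so $\tr[\Pi W_k^2]^{1/2}\le2^pL_k$. Thus \eqref{eq:W} gives $\tr[(\Pi-\Pi')W_k]\le4\cdot2^pL_k\vartheta$.

By \eqref{eq:hellinger} and the Cauchy--Schwarz inequality, $|\tr[(\rho-\rho')|A_k|^p]|\le2L_k\theta(\rho,\rho')$, and likewise for $\omega$ and $\omega'$. Hence $\tr[(\Pi'-\Pi)B_k]\le\sqrt2\cdot2^pL_k\vartheta$. Adding the two estimates gives $\tr[(\Pi'-\Pi)C_k]\le6\cdot2^pL_k\vartheta$. We sum over $k$, take the infimum over $\Pi$, and then exchange the two pairs of states. If $\Pi$ is separable, then so is $\Pi'$.
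\end{proof}

\subsection{Arbitrary qubits and symmetric transport cost}

Let $\cH=\C^2$, and let $\cA$ consist of the Pauli matrices $\vec\sigma=(\sigma_x,\sigma_y,\sigma_z)$. Then $\sum_kC_k=2^{p+1}I-2^p\Ket I\Bra I$. The resulting cost $D^p_{\mathrm{symm},p}$ was computed in \cite{BPTV} for commuting states. Proposition~\ref{prop:variance} and continuity give the general case. An analogous formula for a different cost appears in \cite{FECZ}.

\begin{proposition}
If $\rho=\frac12(I+\vec r_1\cdot\vec\sigma)$ and $\omega=\frac12(I+\vec r_2\cdot\vec\sigma)$ are any two qubit states, then
\[
D^p_{\mathrm{symm},p}(\rho,\omega)=2^p\max_{|\vec n|=1}\Big(1+\tfrac12(\vec r_2-\vec r_1)\cdot\vec n-\sqrt{(1+\vec r_1\cdot\vec n)(1-\vec r_2\cdot\vec n)}\Big).
\]
\end{proposition}

\begin{proof}
Let $W=\Ket I\Bra I$ and $m=M_W(\omega,\rho^T)$. Writing $\vec n$ for the Bloch vector of $u$, the claim is equivalent to
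\begin{equation}\label{eq:qubit}
\sqrt m=\min_{u,v}\Big(\sqrt{\langle u,\rho u\rangle}+\sqrt{\langle v,\omega v\rangle}\Big),
\end{equation}
where $u,v$ runs over the orthonormal bases of $\C^2$. Write $\bar u=\bra u\in\cH^*$, so that $\Ket I=u\otimes\bar u+v\otimes\bar v$. Every $\Pi\in\cC(\omega,\rho^T)$ satisfies $\|\sqrt\Pi\,(u\otimes\bar u)\|^2\le\langle u,\rho u\rangle$ and $\|\sqrt\Pi\,(v\otimes\bar v)\|^2\le\langle v,\omega v\rangle$. The triangle inequality gives ``$\le$'' in \eqref{eq:qubit}.

Both sides of \eqref{eq:qubit} are continuous, the left one by Corollary~\ref{cor:bounded}. For the converse we may therefore assume that $\rho$ and $\omega$ are invertible and have different spectra. Proposition~\ref{prop:variance}, applied to $W/2$, gives $X,Y\ge0$ such that
\[
S=Y\otimes I+I\otimes X^T\ge W,\qquad\tr[\rho X]+\tr[\omega Y]=m,\qquad S\Pi=W\Pi
\]
for a maximizer $\Pi$. If $S$ were invertible, then $\Pi=S^{-1}W\Pi$ would be pure, and its marginals would have equal spectra. So $S$ is singular, and hence so are $X$ and $Y$. Write $X=x\ket u\bra u$ and $Y=y\ket v\bra v$ with unit vectors $u,v$.

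The vector $v^\perp\otimes\overline{u^\perp}$ lies in $\ker S\subseteq\ker W$, which forces $u\perp v$. For $\zeta=\sqrt{\langle u,\rho u\rangle}\,u\otimes\bar u+\sqrt{\langle v,\omega v\rangle}\,v\otimes\bar v$ we then obtain
\[
m=\langle\zeta,S\zeta\rangle\ge\langle\zeta,W\zeta\rangle=\Big(\sqrt{\langle u,\rho u\rangle}+\sqrt{\langle v,\omega v\rangle}\Big)^2.\qedhere
\]
\end{proof}

\subsection{Three limitations}

We close with three examples showing which features of Theorem~\ref{thm:main} are unavoidable.

\emph{The square root of the trace distance is necessary.} Let $\Gamma$ be the pure state given by $\sqrt{1-\varepsilon}\,\ket{00}+\sqrt\varepsilon\,\ket{11}$. Take $\omega_1=\ket0\bra0$ and $\omega_2=\rho_2$, so that $\delta_1+\delta_2=\varepsilon$. The only coupling of the new marginals is $\Gamma'=\omega_1\otimes\omega_2$. The difference $\Gamma-\Gamma'$ has an off-diagonal entry $\sqrt{\varepsilon(1-\varepsilon)}$, so $\delta(\Gamma,\Gamma')$ is at least this large. Moreover, $F(\Gamma,\Gamma')=1-\varepsilon$, so the fidelity bound in \eqref{eq:main} is attained.

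\emph{Shared randomness is necessary.} Let $\Gamma$ be the equal mixture of $\ket{0\dots0}$ and $\ket{1\dots1}$, and let $\omega_i=\mathrm{diag}(\frac12-\varepsilon,\frac12+\varepsilon)$. A channel that sends $I/2$ to $\omega_i$ gives weight at most $1-2\varepsilon$ to $\ket0$ on every input. Hence every product of such channels moves $\Gamma$ by at least $\frac12-(1-2\varepsilon)^N$. For $\varepsilon=N^{-3/4}$ this tends to $\frac12$ as $N\to\infty$, although $\Theta\to0$.

\emph{The subsystems must be disjoint.} This is a variant of the known discontinuity at the GHZ state \cite{Chen}. For $0<\varepsilon<1$, let
\[
w=\varepsilon\ket0+\sqrt{1-\varepsilon^2}\,\ket1,\qquad\Psi_\varepsilon=\big(\ket{000}+\ket{11}\otimes w\big)/\sqrt2 .
\]
A state with the same marginals as $\Psi_\varepsilon$ on the pairs $\{1,2\}$ and $\{2,3\}$ is supported on the span of $\ket{000}$ and $\ket{11}\otimes w$. Tracing out the third qubit is injective on operators supported there, so this state is $\ket{\Psi_\varepsilon}\bra{\Psi_\varepsilon}$. As $\varepsilon\to0$, its two marginals converge to those of $(\ket{000}-\ket{111})/\sqrt2$, while its trace distance from that state tends to $1$.

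\begin{thebibliography}{99}
\small

\bibitem{AU} P.~M. Alberti and A.~Uhlmann, Stochastic linear maps and transition probability, \emph{Lett. Math. Phys.} 7 (1983), 107--112.

\bibitem{AWR} J.~Altschuler, J.~Weed, and P.~Rigollet, Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration, \emph{Adv. Neural Inf. Process. Syst.} 30 (2017).

\bibitem{ABJT} A.~Anshu, M.~Berta, R.~Jain, and M.~Tomamichel, A minimax approach to one-shot entropy inequalities, \emph{J. Math. Phys.} 60 (2019), 122201.

\bibitem{BF} E.~Beatty and D.~Stilck Fran\c{c}a, Order $p$ quantum Wasserstein distances from couplings, arXiv:2402.16477.

\bibitem{BV} P.~Biane and D.~Voiculescu, A free probability analogue of the Wasserstein metric on the trace-state space, \emph{Geom. Funct. Anal.} 11 (2001), 1125--1138.

\bibitem{BPTV-p} G.~Bunth, J.~Pitrik, T.~Titkos, and D.~Virosztek, Wasserstein distances and divergences of order $p$ by quantum channels, arXiv:2501.08066.

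\bibitem{BPTV} G.~Bunth, J.~Pitrik, T.~Titkos, and D.~Virosztek, Strong Kantorovich duality for quantum optimal transport with generic cost and optimal couplings on quantum bits, arXiv:2510.26326.

\bibitem{CGP} E.~Caglioti, F.~Golse, and T.~Paul, Towards optimal transport for quantum densities, \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} (5) 24 (2023), 1981--2045.

\bibitem{CM} E.~A. Carlen and J.~Maas, An analog of the 2-Wasserstein metric in non-commutative probability under which the fermionic Fokker--Planck equation is gradient flow for the entropy, \emph{Comm. Math. Phys.} 331 (2014), 887--926.

\bibitem{Chen} J.~Chen, Z.~Ji, C.-K. Li, Y.-T. Poon, Y.~Shen, N.~Yu, B.~Zeng, and D.~Zhou, Discontinuity of maximum entropy inference and quantum phase transitions, \emph{New J. Phys.} 17 (2015), 083019.

\bibitem{Connes} A.~Connes, Classification of injective factors, \emph{Ann. of Math.} 104 (1976), 73--115.

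\bibitem{DR} N.~Datta and R.~Renner, Smooth entropies and the quantum information spectrum, \emph{IEEE Trans. Inform. Theory} 55 (2009), 2807--2815.

\bibitem{DPT} G.~De Palma and D.~Trevisan, Quantum optimal transport with quantum channels, \emph{Ann. Henri Poincar\'e} 22 (2021), 3199--3234.

\bibitem{DSV} I.~Dinur, D.~Steurer, and T.~Vidick, A parallel repetition theorem for entangled projection games, \emph{Comput. Complexity} 24 (2015), 201--254.

\bibitem{DF} L.~Drescher and O.~Fawzi, On simultaneous min-entropy smoothing, \emph{Proc. IEEE Int. Symp. Inform. Theory} (2013), 161--165.

\bibitem{FECZ} S.~Friedland, M.~Eckstein, S.~Cole, and K.~\.Zyczkowski, Quantum Monge--Kantorovich problem and transport distance between density matrices, \emph{Phys. Rev. Lett.} 129 (2022), 110402.

\bibitem{GJY} M.~Gao, Z.~Ji, and T.~Yu, No-go theorems for quantum transport metrics from fixed cost operators, arXiv:2607.28358.

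\bibitem{GL} A.~Gerolin and Z.~Lin, Quantum optimal transport barycenters: existence, duality, and Gaussian rigidity, arXiv:2610.01855.

\bibitem{GMP} F.~Golse, C.~Mouhot, and T.~Paul, On the mean field and classical limits of quantum mechanics, \emph{Comm. Math. Phys.} 343 (2016), 165--205.

\bibitem{Holenstein} T.~Holenstein, Parallel repetition: simplification and the no-signaling case, \emph{Theory Comput.} 5 (2009), 141--172.

\bibitem{Marton} K.~Marton, A measure concentration inequality for contracting Markov chains, \emph{Geom. Funct. Anal.} 6 (1996), 556--571.

\bibitem{RLD} B.~Regula, L.~Lami, and N.~Datta, Tight relations and equivalences between smooth relative entropies, arXiv:2501.12447.

\bibitem{TP} G.~T\'oth and J.~Pitrik, Quantum Wasserstein distance based on an optimization over separable states, \emph{Quantum} 7 (2023), 1143.

\bibitem{Uhlmann} A.~Uhlmann, The ``transition probability'' in the state space of a $*$-algebra, \emph{Rep. Math. Phys.} 9 (1976), 273--279.

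\bibitem{Villani} C.~Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\bibitem{Watrous} J.~Watrous, \emph{The Theory of Quantum Information}, Cambridge University Press, 2018.

\bibitem{Winter} A.~Winter, Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints, \emph{Comm. Math. Phys.} 347 (2016), 291--313.

\bibitem{Wirth} M.~Wirth, Triangle inequality for a quantum Wasserstein divergence, arXiv:2511.20450.

\end{thebibliography}

\end{document}
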